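# Rapid Mixing of VGB for Masked Diffusion: A Short Proof from One Random Unmasking Path

Claude

*Autonomous unpublished manuscript*

## Abstract

Value-guided backtracking (VGB) samples from a reward-tilted distribution using a noisy process verifier. Jeon, Vuong and Tao [1] extended it to masked diffusion models and showed that its single-coordinate version has relaxation time quadratic in the sequence length $n$. We give a short proof of their theorem. Up to scaling, each edge weight is a bounded verifier factor times the probability of crossing that edge when a target sample is unmasked in random order. One application of Cauchy–Schwarz along this path gives the spectral gap. The proof needs no conductance estimate, Cheeger inequality or auxiliary chain. It also improves the relaxation time from $O(\kappa^4(M/m)^{2\lambda}n^2)$ to $2\kappa^2(M/m)^{\lambda}n^2$, which an example matches asymptotically within a factor of two.

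## 1 Introduction

A generative model is often asked for outputs that satisfy a constraint or score well under a reward. Finished outputs can usually be scored exactly, while partial outputs are scored by a noisy *process verifier*. A sampler that commits to every token lets this noise compound. Rohatgi et al. [2] showed that the backtracking walk of Sinclair and Jerrum [3] prevents this in left-to-right generation.

Jeon, Vuong and Tao [1] carried the walk over to masked diffusion models. Their chain, MDM-VGB, can reveal or re-mask any position, and its single-coordinate version is called AOAR-VGB. Suppose the verifier is accurate within a factor $\kappa$ and takes values in $[m,M]$, and let $\lambda$ be the re-masking exponent. Their main theorem gives AOAR-VGB a spectral gap of $\Omega(1/(K^2n^2))$, where

$$K:=\kappa^2(M/m)^\lambda .$$

Their proof has five stages. It bounds the conductance of a prefix tree by a case analysis of cuts, writes the $\lambda=0$ graph as a sum of $n!$ trees, and transfers the bound to the sum. It then compares the $\lambda>0$ chain with the $\lambda=0$ chain and applies Cheeger's inequality.

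In this work, we use one identity and one inequality instead. The identity turns a weighted sum over edges into an expected sum along a random root-to-leaf path. The inequality is Cauchy–Schwarz on the $n$ edges of that path.

**Contributions.**

- We prove the gap bound $1/(2Kn^2)$, together with the leaf law, leaf mass and mixing time. This recovers Theorems 4.1–4.3 and Corollary 4.1 of [1], and their formal version, Theorem C.5. The proof is in Appendix A.
- The formal version in [1] assumes $m\le 1\le M$. We need only $M\ge1$. The main text of [1] omits this condition, and we show that the gap bound is false without it.
- We show that the exponents of $\kappa$, $M/m$ and $n$ in our gap bound are optimal.

## 2 Other related works

The tools we use are classical. Bounding a spectral gap by telescoping along paths and applying Cauchy–Schwarz is the method of Diaconis and Stroock [4]. Sinclair [5] extended it to random paths and, as we recall, applied it to the tree walk of [3]. Avoiding the square in Cheeger's inequality is a familiar benefit of this method, and we claim nothing new for a fixed generation order. Averaging over a random maximal chain of subsets is Lubell's device [6]. The count in our Lemma A.1 is equivalent to the count of orders in Proposition C.5 of [1].

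The closest argument we know is by Jeon and Tao [7], who study a related sampler for continuous generation. In the excerpts of that paper available to us, they also telescope along a reward-weighted path and apply Cauchy–Schwarz. They handle the verifier through a two-sided comparison of the learned and exact edge measures. Here the verifier factors stay on the path as weights, so no exact-verifier chain or comparison step is needed. This also covers $m>1$, where a two-sided comparison can lose an unbounded factor. For the masked-state chain itself, the only earlier proof we know is that of [1].

## 3 Preliminaries

We follow the notation of [1] and suppress the fixed conditioning context.

**Masked states.** Let $\mathcal V$ be a finite vocabulary. A *state* is an element $z$ of $(\mathcal V\cup\{\texttt{[mask]}\})^n$, and its depth $k(z)$ is its number of revealed coordinates. The *root* $\varnothing$ has depth $0$, and the *leaves* $\mathcal Y=\mathcal V^n$ have depth $n$. For a distribution $\pi$ on $\mathcal Y$, let $\pi(z)$ be the probability that a sample agrees with $z$ on its revealed coordinates.

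**Reward-tilted sampling.** A reference law $\pi_{\rm ref}$ on $\mathcal Y$ and a reward $\tau\ge0$ define the target $\pi^\star(y)=\pi_{\rm ref}(y)\tau(y)/Z$, with normalizer $Z>0$. When $\pi_{\rm ref}(z)>0$, the value $V^\star(z)$ is the mean reward under $\pi_{\rm ref}$ given agreement with $z$. Equivalently,

$$\pi_{\rm ref}(z)V^\star(z)=Z\,\pi^\star(z).\tag{1}$$

A process verifier is a nonnegative function $\widehat V$ on states that estimates $V^\star$. We write $\mathcal Z_+=\{z:\pi^\star(z)>0\}$.

**Random walks on weighted graphs.** Consider a finite graph with edge weights $f$ of total $W>0$, and discard vertices of zero weighted degree. The *lazy walk* holds with probability $1/2$ and otherwise crosses an incident edge chosen in proportion to its weight. Its stationary law $\mu$ is proportional to weighted degree, that is,

$$\mathbb E_\mu[g]=\frac1{2W}\sum_{\{p,c\}}f(p,c)\,\big(g(p)+g(c)\big)\quad\text{for all } g.\tag{2}$$

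The eigenvalues are nonnegative, so the absolute spectral gap $\gamma$ is one minus the second eigenvalue. For a connected graph, we use two textbook consequences of the spectral theorem [8, Chapters 12–13]. The first is

$$\gamma=\min_{g\text{ nonconstant}}\frac{\mathcal E(g)}{\operatorname{Var}_\mu(g)},\qquad \mathcal E(g):=\frac1{4W}\sum_{\{p,c\}}f(p,c)\,\big(g(c)-g(p)\big)^2.\tag{3}$$

The second is that the law $\nu_T$ after $T$ steps from $z$ satisfies

$$\|\nu_T-\mu\|_1\le e^{-\gamma T}\mu(z)^{-1/2}.\tag{4}$$

We assume no other results.

## 4 Methods and Theoretical Guarantees

### 4.1 Formulation of MDM-VGB

**Definition 4.1** ([1, Definition 4.1]). Fix $\lambda\ge0$ and a set of allowed block sizes. Join a child $c$ to each parent $p$ obtained by masking $b$ of its revealed coordinates, where $b$ is an allowed size. Give this edge the weight

$$f(p,c)=\binom{n-b}{k(p)}^{-1}\pi_{\rm ref}(c)\,\widehat V(c)\cdot\begin{cases}\widehat V(p)^\lambda,&c\notin\mathcal Y,\\ 1,&c\in\mathcal Y.\end{cases}$$

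Lazy MDM-VGB is the lazy walk on this graph. Lazy AOAR-VGB is the case where only $b=1$ is allowed.

### 4.2 Stationary distribution and speed of convergence

**Assumption 4.1.** The verifier is *anchored*: $\widehat V=\tau$ on $\mathcal Y$. There are constants $\kappa\ge1$ and $0<m\le M$, with $M\ge1$, such that every non-leaf state $z$ satisfies

$$\kappa^{-1}V^\star(z)\le\widehat V(z)\le\kappa V^\star(z)\ \text{ if }\pi_{\rm ref}(z)>0,\qquad m\le\widehat V(z)\le M\ \text{ if }z\in\mathcal Z_+.$$

The first two results describe the stationary law.

**Theorem 4.1 (Leaf law).** *For any anchored verifier, lazy MDM-VGB satisfies $\mu(\cdot\mid\mathcal Y)=\pi^\star$. In particular, leaves of zero reward have zero mass.*

**Theorem 4.2 (Leaf and root mass).** *Under Assumption 4.1, lazy AOAR-VGB satisfies*

$$\mu(\mathcal Y)\ge\frac1{2\kappa M^\lambda n},\qquad \mu(\varnothing)\ge\frac1{2Kn}.$$

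**Mixing time guarantee.** The main theorem bounds the spectral gap.

**Theorem 4.3 (Spectral gap).** *Under Assumption 4.1, lazy AOAR-VGB is irreducible on $\mathcal Z_+$, and*

$$\gamma\ \ge\ \frac1{2Kn^2}=\Big(\frac mM\Big)^{\lambda}\frac1{2\kappa^2n^2}.$$

**Corollary 4.1 (Mixing time).** *Under Assumption 4.1, let $\delta\in(0,1]$, and let $\nu_T$ be the law of lazy AOAR-VGB after $T$ steps from $z\in\mathcal Z_+$. Then*

$$d_{\rm TV}\big(\nu_T(\cdot\mid\mathcal Y),\pi^\star\big)\le\delta\quad\text{and}\quad\nu_T(\mathcal Y)\ge\frac1{4\kappa M^\lambda n}$$

*whenever*

$$T\ge 2Kn^2\log\frac{4\kappa M^\lambda n}{\delta\sqrt{\mu(z)}}.$$

*For $z=\varnothing$, it suffices that $T\ge3Kn^2\log(6Kn/\delta)$.*

**Remark 4.1 (Relation to the original statements).** Since $K\ge1$, these bounds imply those of [1], which have $K^2n^2$ in place of $Kn^2$. The condition $M\ge1$ is part of Assumption C.2 of [1]. It excludes no verifier, because $M$ can always be replaced by $\max\{M,1\}$. Proposition B.1 shows that it cannot be dropped when $\lambda>0$.

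**Proof sketch.** Unmask a sample from $\pi^\star$ in uniformly random order. The binomial coefficient in Definition 4.1 is the one that appears in the probability of crossing a given edge. Hence $\mathbb E_\mu[g^2]$ and $\mathcal E(g)$ are both expectations of weighted sums along this path. Every path starts at the root, where we may take $g=0$. No weight on the path exceeds $K$ times an earlier weight, so Cauchy–Schwarz compares the two sums path by path. Appendix A gives the details.

## 5 Conclusion and Future Work

The quadratic relaxation time of AOAR-VGB follows from an inequality on a path with $n$ edges, which also gives the optimal exponents for the verifier parameters. We have not revisited the separate results of [1] on the momentum lift. Mixing bounds for that lift and for larger blocks are natural next questions.

## Appendix A. Proofs of the Main Results

### A.1 The Random Unmasking Path

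Consider AOAR-VGB under Assumption 4.1. If $c\notin\mathcal Z_+$, then $\pi_{\rm ref}(c)\widehat V(c)=0$, so the edges from $c$ to its parents have weight zero. If $c\in\mathcal Z_+$, then its parents lie in $\mathcal Z_+$ and these edges have positive weight. Thus the state space is $\mathcal Z_+$, and the walk is irreducible because every state is connected to the root.

Draw $Y\sim\pi^\star$ and, independently, a uniform ordering of the coordinates. Let $X_k$ be the state that reveals $Y$ on the first $k$ coordinates of the ordering, so that $X_0=\varnothing$ and $X_n=Y$. For an edge in $\mathcal Z_+$ with parent $p$ and child $c$, put

$$r(p,c):=\begin{cases}\widehat V(p)^\lambda\,\widehat V(c)/V^\star(c),&c\notin\mathcal Y,\\ 1,&c\in\mathcal Y,\end{cases}\qquad r_k:=r(X_{k-1},X_k).$$

By Assumption 4.1, $m^\lambda/\kappa\le r_k\le\kappa M^\lambda$ for $k<n$, and $r_n=1\le\kappa M^\lambda$. Therefore

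$$r_k\le\kappa M^\lambda\quad\text{and}\quad r_k\le K r_j\qquad(1\le j\le k\le n).\tag{5}$$

**Lemma A.1 (Path identity).** *Divide all edge weights by $nZ$, which does not change the walk. Then every function $H$ on edges satisfies*

$$\sum_{\{p,c\}}f(p,c)\,H(p,c)=\mathbb E\sum_{k=1}^n r_k\,H(X_{k-1},X_k).$$

*Proof.* Let $c\in\mathcal Z_+$ have depth $k\ge1$. Then $\mathbb P[X_k=c]=\pi^\star(c)/\binom nk$. Given $X_k=c$, the state $X_{k-1}$ is uniform among the $k$ parents of $c$. By (1) and $k\binom nk=n\binom{n-1}{k-1}$, each parent $p$ satisfies

$$\mathbb P[X_{k-1}=p,\ X_k=c]=\frac{\pi_{\rm ref}(c)V^\star(c)}{nZ\binom{n-1}{k-1}}.$$

Multiplying by $r(p,c)$ gives the rescaled weight $f(p,c)$, where at leaves we use $V^\star=\tau=\widehat V$. Now multiply by $H(p,c)$ and sum over edges. ∎

We use the rescaled weights for AOAR-VGB from here on.

### A.2 Stationary Distribution

*Proof of Theorem 4.1.* In Definition 4.1, every edge at a leaf $y$ has weight $\pi_{\rm ref}(y)\tau(y)$, and all leaves have the same number of parents. So the weighted degree of $y$ is proportional to $\pi^\star(y)$. ∎

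*Proof of Theorem 4.2.* Lemma A.1 and (2) give

$$W=\mathbb E\sum_{k=1}^n r_k,\qquad \mu(\mathcal Y)=\frac{\mathbb E r_n}{2W}=\frac1{2W},\qquad \mu(\varnothing)=\frac{\mathbb E r_1}{2W}.$$

By (5), $W\le n\kappa M^\lambda$ and $W\le nK\,\mathbb E r_1$. ∎

### A.3 Spectral Gap

*Proof of Theorem 4.3.* Let $g:\mathcal Z_+\to\mathbb R$. Adding a constant changes neither $\mathcal E(g)$ nor $\operatorname{Var}_\mu(g)$, so assume $g(\varnothing)=0$. Put

$$d_j:=g(X_j)-g(X_{j-1}),\qquad S:=\sum_{j=1}^n r_jd_j^2 .$$

Lemma A.1 gives $\mathbb E S=4W\mathcal E(g)$. For $0\le i\le k$, Cauchy–Schwarz and (5) give

$$r_k\,g(X_i)^2=r_k\Big(\sum_{j\le i}d_j\Big)^2\le i\sum_{j\le i}r_kd_j^2\le iKS.$$

Use (2) and Lemma A.1, and then this bound with $i=k-1$ and $i=k$:

$$\begin{aligned}\operatorname{Var}_\mu(g)\le\mathbb E_\mu[g^2]&=\frac1{2W}\,\mathbb E\sum_{k=1}^n r_k\big(g(X_{k-1})^2+g(X_k)^2\big)\\&\le\frac{K\,\mathbb E S}{2W}\sum_{k=1}^n(2k-1)=2Kn^2\,\mathcal E(g).\end{aligned}$$

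The theorem follows from (3). ∎

### A.4 Mixing Time

*Proof of Corollary 4.1.* Define the error on the leaves by

$$\varepsilon_T:=\sum_{y\in\mathcal Y}\Big|\frac{\nu_T(y)}{\mu(\mathcal Y)}-\pi^\star(y)\Big|.$$

It suffices to show $\varepsilon_T\le\delta/2$. Indeed, the vector $(\nu_T(y)/\mu(\mathcal Y))_{y\in\mathcal Y}$ has total mass within $\varepsilon_T$ of $1$, so $\nu_T(\mathcal Y)\ge\mu(\mathcal Y)/2$. Normalizing this vector moves it by at most $\varepsilon_T$ in $\ell^1$, so $d_{\rm TV}(\nu_T(\cdot\mid\mathcal Y),\pi^\star)\le\varepsilon_T$.

Let $\rho:=e^{-1/(2Kn^2)}$. Theorems 4.1–4.3 and (4) give

$$\varepsilon_T\le\frac{\|\nu_T-\mu\|_1}{\mu(\mathcal Y)}\le\frac{2\kappa M^\lambda n}{\sqrt{\mu(z)}}\,\rho^T,\tag{6}$$

which proves the claim for general $z$. For $z=\varnothing$ we have

$$\varepsilon_T\le2(2Kn)^{3/2}\rho^T.\tag{7}$$

If $m\le1$, as in [1, Theorem C.5], this follows from (6), since $\kappa M^\lambda\le K$ and $\mu(\varnothing)\ge1/(2Kn)$. Lemma B.1 proves it for $m>1$. When $T\ge3Kn^2\log(6Kn/\delta)$, the right side of (7) is at most $2(\delta/3)^{3/2}\le\delta/2$. ∎

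## Appendix B. Supplementary Results

Nothing in this appendix is needed for Theorems 4.1–4.3, or for Theorem C.5 of [1].

### B.1 Root Start with Large Verifier Values

**Lemma B.1.** *Under Assumption 4.1, inequality (7) holds for the walk started at the root, whatever the value of $m$.*

*Proof.* We have $\varepsilon_0=1$. If $n=1$, the walk is stationary after one step, so let $n\ge2$.

Put $h_t=\nu_t/\mu-1$, so that $\varepsilon_t=\mathbb E|h_t(X_n)|$. Reversibility gives $h_{t+1}=Ph_t$, where $P$ is the transition matrix. From a leaf, the walk either holds or moves to a uniform parent, and $X_{n-1}$ is a uniform parent of $X_n$. Hence

$$\varepsilon_{t+1}\le\tfrac12\varepsilon_t+\tfrac12\,\mathbb E|h_t(X_{n-1})|.$$

By (2) and Lemma A.1, every state $p$ satisfies

$$\mu(p)\ge\frac{\mathbb E[r_{n-1}\mathbf 1\{X_{n-1}=p\}]}{2W}\ge\frac{\mathbb P[X_{n-1}=p]}{2Kn},$$

since $r_{n-1}\ge m^\lambda/\kappa$ and $W\le n\kappa M^\lambda$. Set $A:=(2Kn)^{3/2}$. Then (4) and Theorems 4.2–4.3 give

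$$\mathbb E|h_t(X_{n-1})|\le2Kn\,\|\nu_t-\mu\|_1\le A\rho^t.$$

Since $\rho\ge e^{-1/8}>3/4$, the bound $\varepsilon_t\le2A\rho^t$ implies $\varepsilon_{t+1}\le\frac32A\rho^t\le2A\rho^{t+1}$. Induction completes the proof. ∎

### B.2 Sharpness

**Proposition B.1.** *Let $\mathcal V=\{-1,+1\}$, and let $\pi_{\rm ref}$ be uniform on the two constant sequences.*

*(a) For every $\kappa\ge1$, $\lambda\ge0$ and even $n\ge4$, some reward and verifier satisfy Assumption 4.1 with $m=1/\kappa$ and $M=\kappa$, and have $\gamma\le1/(K(n-2)^2)$.*

*(b) Let $n\ge2$ and $\tau\equiv\widehat V\equiv\eta\in(0,1)$. All of Assumption 4.1 except $M\ge1$ holds with $\kappa=1$ and $m=M=\eta$. Then $K=1$, but $\gamma\le\eta^\lambda/4$.*

*Proof.* In both parts the reward is constant and $\widehat V$ depends only on depth, so the $r_k$ are deterministic. Given numbers $\phi_0=0,\phi_1,\dots,\phi_n$, not all zero, let $g(z)=\pm\phi_{k(z)}$, with the sign of the revealed tokens of $z$. By symmetry $\mathbb E_\mu[g]=0$. Thus (2), (3) and Lemma A.1 give

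$$\gamma\le\frac{\sum_k r_k(\phi_k-\phi_{k-1})^2}{2\sum_k r_k(\phi_{k-1}^2+\phi_k^2)}.$$

(a) Write $n=2\ell+2$ and take $\tau\equiv1$. Let $\widehat V=1/\kappa$ at depths $0,\dots,\ell$, and $\widehat V=\kappa$ at depths $\ell+1,\dots,n-1$. Then $K=\kappa^{2+2\lambda}$. We have $r_k=K^{-1/2}$ for $k\le\ell$, and $r_k=K^{1/2}$ for the $\ell$ indices $\ell+2\le k\le n-1$. With $\phi_k=\min\{k,\ell\}$, the quotient is at most

$$\frac{\ell K^{-1/2}}{4\ell^3K^{1/2}}=\frac1{K(n-2)^2}.$$

(b) Here $r_1=\eta^\lambda$ and $r_n=1$. Take $\phi_k=1$ for all $k\ge1$. ∎

### B.3 A Note on the Conductance Argument

Lemma C.3 of [1] asserts that a sum of weighted graphs has conductance at least that of its worst summand. This fails as stated, because the sets of stationary mass at most $1/2$ differ between the graphs. For $L>1$, the four-vertex paths with edge weights $(L,1,1)$ and $(1,1,L)$ each have conductance $1/3$. The middle cut of their sum has conductance $1/(L+2)$.

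The argument of [1] can be repaired by working throughout with sets that avoid the root, since its tree bound holds for all such sets. In our proof, the normalization $g(\varnothing)=0$ plays that role.
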